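# Capacity Constrained Entropic Optimal Transport, Safe Out-Summation and the Critical Dimension Two

Claude

*Autonomous unpublished manuscript*

ABSTRACT. [Benamou and Martinet, 2020] add the constraint $\gamma\ge\lambda\,\mu\otimes\nu$ to Entropic Optimal Transport and remove ("out-sum") saturated pairs as the temperature $\varepsilon$ decreases. We ask how deeply a pair used by an unregularized optimal plan can be saturated when the marginals are arbitrary point clouds. The depth is the Lagrange multiplier of the constraint, and its worst case is the smallest threshold above which pairs can always be removed. Take the quadratic cost, $\lambda=\varepsilon$ and atoms of mass at least $\varepsilon^K$, with $K\ge2$ fixed. We prove that the threshold is $0$ on the line, and that its exact order is $\sqrt{\varepsilon\log(1/\varepsilon)}$ on the circle, $1/\log^2(1/\varepsilon)$ in dimension two, and $1$ in higher dimensions. The planar rate comes from a sharp packing inequality. It also gives the sharp $W_\infty$ modulus of continuity of Kantorovich potentials for arbitrary measures in dimension two.

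CONTENTS

1. Introduction
2. A packing inequality in the plane
3. Safe out-summation
4. Deeply saturated optimal pairs
5. Consequences at zero temperature
6. Conclusion

## 1. INTRODUCTION

Multiscale solvers for Optimal Transport (OT) use a coarse or regularized solution to decide which pairs $(x,y)$ can be ignored at the next level [Oberman and Ruan, 2015] [Schmitzer, 2016]. In [Benamou and Martinet, 2020] the decision comes from the optimization problem itself. The entropic plan is bounded below, and the pairs where the bound is active are out-summed from the Sinkhorn algorithm, except for a thin safety layer.

Their justification uses the estimates of [Berman, 2017] and therefore smooth positive densities. They report that the method also works in 1-D for rough or vanishing densities, and they ask in their remark 11 whether the constraint has any advantage over truncating the kernel. We determine what saturation certifies when no regularity is assumed.

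1.1. **Optimal Transport on the torus.** We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, write $|x-y|$ for the periodic distance and set $c(x,y)=\frac12|x-y|^2$. The probability measures $\mu,\nu$ are carried by compact sets $X,Y\subset\mathbb T^d$, and $\Pi(\mu,\nu)$ is the set of their couplings.

An *optimal plan* $\gamma^\star$ minimizes $\langle c,\gamma\rangle$ on $\Pi(\mu,\nu)$. *Kantorovich potentials* $(f^\star,g^\star)$ maximize $\langle f,\mu\rangle+\langle g,\nu\rangle$ among continuous functions with $f\oplus g\le c$ on $X\times Y$. Both exist. A coupling and an admissible pair are both optimal if and only if $f\oplus g=c$ on the support of the coupling [Villani, 2008].

The distance $W_\infty(\mu,\nu)$ is the least $\delta$ such that some coupling is supported in $\{|x-y|\le\delta\}$. We write $A\lesssim B$ when $A\le CB$ with $C$ depending only on $d$, and $A\asymp B$ when also $B\lesssim A$.

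1.2. **The capacity constraint and the saturation potential.** Let $\mu,\nu$ have finite supports $X,Y$, and let $\varepsilon>0$ and $0<\lambda<1$. The problem of Benamou and Martinet is

$$\min\big\{\langle c,\gamma\rangle+\varepsilon\,\mathrm{KL}(\gamma\,|\,\mu\otimes\nu)\ :\ \gamma\in\Pi(\mu,\nu),\ \gamma\ge\lambda\,\mu\otimes\nu\big\}.\tag{1.1}$$

The objective is smooth and strictly convex on the feasible polytope. By the Karush–Kuhn–Tucker conditions, a coupling is the solution if and only if it has the form

$$\gamma_{\varepsilon,\lambda}=\max\big\{\lambda,\ e^{(f\oplus g-c)/\varepsilon}\big\}\ \mu\otimes\nu\tag{1.2}$$

for some potentials $(f,g)$. The multiplier of the constraint, or *saturation potential*, and the *non-saturated domain* are

$$h=(c-f\oplus g+\varepsilon\log\lambda)_+,\qquad S_{\varepsilon,\lambda}=\{\gamma_{\varepsilon,\lambda}>\lambda\,\mu\otimes\nu\}.\tag{1.3}$$

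The triple $(f,g,h)$ need not be unique, and our results hold for every choice. They depend on the parameters through

$$\eta=\varepsilon\log\frac1{\lambda m},\qquad m=\min_{x\in X}\mu(x).\tag{1.4}$$

Removing the set $\{h>H\}$ is *safe* if no optimal plan charges it. Our question is the following.

> *What is the smallest threshold $H$ that is safe for all marginals, and does it vanish with the temperature?*

1.3. **Known localisation results.** Sharp results on the support of regularized plans assume regular densities. Besides [Berman, 2017], see [González-Sanz et al., 2026] for sparse regularizations. For quadratic regularization and smooth data, [González-Sanz and Nutz, 2026] show that the support contains the graph of the optimal map, and [Wiesel and Xu, 2026] prove interior inclusions between supports.

For arbitrary data, the closest result is the arc fixing theorem of [Tardos, 1985], in the form given by [Goldberg and Tarjan, 1989]. In our setting it gives a safe threshold of order $N\eta$ for $N$ points and any cost. A stability bound for entropic potentials, also linear in $N$ up to logarithms, is proved in [Schmitzer, 2016, section 4.3]. The grids of Benamou and Martinet have $N\ge\varepsilon^{-d/2}$, so these bounds give no information there when $d\ge2$.

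1.4. **Contribution and strategy.** For $0<\eta\le1/2$ define

$$\omega_1(\eta)=\sqrt\eta,\qquad\omega_2(\eta)=\frac1{\log^2(1/\eta)},\qquad\omega_d(\eta)=1\quad(d\ge3).\tag{1.5}$$

Theorem 7 shows that a threshold of order $\min\{N\eta,\omega_d(\eta)\}$ is safe when $\mu$ has $N$ atoms. The same threshold protects the non-saturated domains of all colder problems, and it bounds the uniform distance from $(f,g)$ to the Kantorovich potentials. On the real line the threshold is $0$ (proposition 8).

Theorem 10 shows that the three rates (1.5) are attained, as is the dependence on $N$ for $d\ge2$. Thus **a safe threshold that vanishes with $\eta$, uniformly in the marginals, exists if and only if $d\le2$.** Already in dimension three, the quadratic cost does no better than Tardos' bound for arbitrary costs.

For the upper bound we compare $f$ with a Kantorovich potential $f^\star$. A pair of depth $H$ charged by $\gamma^\star$ forces $f^\star-f$ to have an interval of almost critical values of length at least $H$. Sard's theorem excludes intervals of critical values for $C^{1,1}$ functions on the plane [Bates, 1993], and section 2 proves the discrete quantitative substitute that we need. Section 3 applies it to (1.1). Section 4 builds explicit solutions of (1.1) along curves in the spirit of [Whitney, 1935]. Section 5 gives two consequences for unregularized transport.

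## 2. A PACKING INEQUALITY IN THE PLANE

In this section $Z=\{z_1,\dots,z_n\}\subset\mathbb R^2$ satisfies

$$|z_i-z_j|^2\ge|i-j|\qquad\text{for all }i,j.\tag{2.1}$$

The diameter of $Z$ is at least $\sqrt{n-1}$, and comparing areas gives the same order. We will gain a factor $\log n$.

2.1. **Weighted lengths.** Set $\rho(x)=1+\operatorname{dist}(x,Z)$, which is $1$-Lipschitz, and $\rho_\sigma=\rho\,1_{\{\rho\le\sigma\}}$. Integrals along paths are with respect to arc length.

**Lemma 1** (Length of a connection). *Let $\sigma\ge4$ and $|i-j|\ge\sigma^2$. Every polygonal path $\Gamma$ from $z_i$ to $z_j$ satisfies $\int_\Gamma\rho_\sigma\ge\sigma^2/48$.*

*Proof.* Suppose that $\rho$ exceeds $\sigma$ somewhere on $\Gamma$. Since $\rho(z_i)=1$ and $\rho$ is $1$-Lipschitz, the part of $\Gamma$ before the first point where $\rho=\sigma$ contributes at least $\int_0^{\sigma-1}(\sigma-u)\,du=(\sigma^2-1)/2$. This is enough.

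Otherwise $\rho_\sigma=\rho$ on $\Gamma$. Put $w_0=z_i$, and obtain $w_{k+1}$ from $w_k$ by advancing a length $\rho(w_k)/2$ along $\Gamma$, as long as this is possible. The arc from $w_k$ to $w_{k+1}$ contributes at least $\rho(w_k)^2/4$. Let $z_{i_k}$ be a point of $Z$ nearest to $w_k$. Then

$$|z_{i_k}-z_{i_{k+1}}|\le\rho(w_k)+\tfrac12\rho(w_k)+\rho(w_{k+1})\le3\rho(w_k),$$

so $|i_k-i_{k+1}|\le9\rho(w_k)^2$ by (2.1). The last point $w_K$ satisfies $|w_K-z_j|<\rho(w_K)/2\le(1+|w_K-z_j|)/2$. Hence $|w_K-z_j|<1$ and $|i_K-j|\le4$. Summing, $\sigma^2\le|i-j|\le4+36\int_\Gamma\rho$. As $4\le\sigma^2/4$, the claim follows. □

2.2. **Summation over the scales.**

**Proposition 2** (Packing inequality). *If $Z$ satisfies (2.1) and lies in a disc of radius $R$, then $R\gtrsim\sqrt n\,\log n$.*

*Proof.* Since $2R\ge\sqrt{n-1}$, we may assume $n\ge32$. After a dilation by $2$ and a small perturbation, we may also assume that all mutual distances in $Z$ are distinct. For $x\notin Z$, let $d_1(x)\le\dots\le d_n(x)$ be the distances from $x$ to the points of $Z$, and put

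$$\Phi(x)=\max_k\frac{\sqrt k}{d_k(x)}.$$

Let $B^*$ be the concentric disc of radius $3R$. We bound $\int_{B^*}\Phi$ from both sides.

(i) *Upper bound.* If $\Phi(x)>t$, some closed disc centered at $x$, of radius $r$, contains more than $t^2r^2$ points of $Z$. By the $5r$ covering lemma, $|\{\Phi>t\}|\le25\pi n/t^2$. Therefore

$$\int_{B^*}\Phi\le\int_0^\infty\min\{9\pi R^2,\ 25\pi n/t^2\}\,dt=30\pi R\sqrt n.\tag{2.2}$$

(ii) *One disc.* Let $\sigma$ be a power of $2$ with $4\le\sigma\le\sqrt{n/2}$. Let $B$ be a closed disc, of radius $r$, containing exactly $2\sigma^2$ points of $Z$. For $z\in B$ put

$$J(z)=\int_B\frac{\rho_\sigma(x)}{|x-z|}\,dx.$$

Every chord of $B$ has length at most $2r$, so polar coordinates centered at $z$ give

$$\int_B\Big(\int_{[z,w]}\rho_\sigma\Big)dw\le2r^2J(z)\le|B|\,J(z).$$

Apply lemma 1 to the path $[z_i,w]\cup[w,z_j]$ and average over $w\in B$. We get $J(z_i)+J(z_j)\ge\sigma^2/48$ whenever $z_i,z_j\in B$ and $|i-j|\ge\sigma^2$. So at most $\sigma^2$ points of $Z\cap B$ have $J<\sigma^2/96$, and

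$$\sum_{z\in Z\cap B}J(z)\ge\frac{\sigma^4}{96}.$$

On the other hand,

$$\sum_{z\in Z\cap B}\frac1{|x-z|}\le\sum_{k\le2\sigma^2}\frac{\Phi(x)}{\sqrt k}\le3\sigma\,\Phi(x).$$

Together these give

$$\int_B\rho_\sigma\Phi\ge\frac{\sigma^3}{288}.\tag{2.3}$$

(iii) *One scale.* Each point of $Z$ is the center of such a disc, of radius at most $2R$ and hence contained in $B^*$. By the Besicovitch covering theorem [Mattila, 1995, chapter 2], some of these discs cover $Z$ with overlap bounded by an absolute constant. There are at least $n/(2\sigma^2)$ of them, so (2.3) gives

$$\int_{B^*}\frac{\rho_\sigma}{\sigma}\,\Phi\gtrsim n.$$

(iv) *All scales.* The number of admissible $\sigma$ is of order $\log n$, and $\sum_\sigma\rho_\sigma/\sigma=\rho\sum_{\sigma\ge\rho}1/\sigma\le2$. Hence $\int_{B^*}\Phi\gtrsim n\log n$. Comparing with (2.2) ends the proof. □

Lemma 9 below shows that the inequality is sharp.

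**Remark 1** (Origin of the tools). The qualitative statement behind proposition 2, for functions on plane arcs, is due to [Besicovitch and Schoenberg, 1961]. Lemma 1 rests on a crude form of the identity between the edge-squared and nearest neighbour metrics [Chu et al., 2020]. The bound of a Riesz potential by a maximal function in (ii) is that of [Hedberg, 1972], and (2.2) is Kolmogorov's inequality. For ultrametrics, whose clusters are separated at every scale, an accumulation over scales is obtained from isoperimetry in [Bădoiu et al., 2006].

**Remark 2** (Snowflakes). Let $0<\beta\le1/2$, and let $F:\mathbb R\to\mathbb R^2$ satisfy
$$|u-v|^{1/2+\beta}\le|F(u)-F(v)|\le K|u-v|^{1/2+\beta}.$$
Proposition 2, with $z_i=F(i)$ and $n=\lceil e^{1/\beta}\rceil$, gives $K\gtrsim1/\beta$. This improves the lower bound $1/\sqrt{\beta\log(1/\beta)}$ quoted in [Naor and Ren, 2026].

## 3. SAFE OUT-SUMMATION

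3.1. **Almost tight potentials.** In this subsection $\mu,\nu$ are any Borel probability measures carried by compact sets $X,Y\subset\mathbb T^d$. We fix $0<\eta\le1/2$ and write $N=\#X\le\infty$ and

$$\omega=\min\{N\eta,\ \omega_d(\eta)\}.\tag{3.1}$$

Note that $\eta\lesssim\omega$. The next definition is the approximate complementary slackness used in network flow algorithms.

**Definition 1** (Tight triples). Let $f,g$ be continuous and $\pi\in\Pi(\mu,\nu)$. The triple $(f,g,\pi)$ is *$\eta$-tight* if its *slack* $s=c-f\oplus g$ satisfies $s\ge0$ on $X\times Y$ and $s\le\eta$ on $\operatorname{spt}\pi$.

Consider two $\eta$-tight triples $(f,g,\pi)$ and $(f',g',\pi')$, with slacks $s$ and $s'$. Put $a=f'-f$ and $b=g-g'$, so that

$$a(x)-b(y)=s(x,y)-s'(x,y).\tag{3.2}$$

The almost critical pairs, their values, and a neighbourhood of these values are

$$T=\{s\le\eta\}\cap\{s'\le\eta\},\qquad V=\{a(x):(x,y)\in T\},\qquad U=V+[-\eta,\eta].$$

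**Lemma 3** (Crossed levels are almost critical). *If $(x,y)\in\operatorname{spt}\pi'$, every number strictly between $a(x)$ and $b(y)$ belongs to $U$.*

*Proof.* Let $t\notin U$, and set
$$E^+=\{(x,y):b(y)\le t<a(x)\},\qquad E^-=\{(x,y):a(x)\le t<b(y)\}.$$
By (3.2), a pair in $E^+\cap\operatorname{spt}\pi$ would satisfy $s'<s\le\eta$, and a pair in $E^-\cap\operatorname{spt}\pi'$ would satisfy $s<s'\le\eta$. In both cases it would lie in $T$ and have $|a(x)-t|\le\eta$, which is excluded. Thus $\pi(E^+)=\pi'(E^-)=0$.

The two couplings have the same marginals, so

$$\pi'(E^+)-\pi'(E^-)=\mu(a>t)-\nu(b>t)=\pi(E^+)-\pi(E^-).$$

It follows that $\pi'(E^+)=0$ as well. The pairs for which $t$ lies strictly between $a(x)$ and $b(y)$ form an open subset of $E^+\cup E^-$, and this subset therefore misses $\operatorname{spt}\pi'$. □

**Lemma 4** (Measure of the almost critical values). $|U|\lesssim\omega$.

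*Proof.* The set $V$ has at most $N$ elements, so $|U|\le2N\eta$.

For two pairs $(x_1,y_1)$ and $(x_2,y_2)$ put
$$\Delta=c(x_1,y_2)+c(x_2,y_1)-c(x_1,y_1)-c(x_2,y_2).$$
This quantity is unchanged when $c$ is replaced by $s$. If both pairs are in $T$, then (3.2) gives

$$\begin{aligned}a(x_1)-a(x_2)&=[s(x_1,y_2)-s(x_2,y_2)]+[s'(x_2,y_2)-s'(x_1,y_2)]\\&\le[\Delta+s(x_1,y_1)]+s'(x_2,y_2)\ \le\ \Delta+2\eta.\end{aligned}\tag{3.3}$$

As $\Delta$ is bounded, this proves $|U|\lesssim1$, which settles $d\ge3$.

For $d\le2$ we use the change of variables of [Minty, 1962]. Lift $x$ to $\tilde x\in[-\frac12,\frac12)^d$, lift $y$ to a point $\tilde y$ nearest to $\tilde x$, and put $z=(\tilde x+\tilde y)/2\in[-1,1]^d$ and $v=(\tilde y-\tilde x)/2$. The periodic cost is at most the Euclidean cost of any lifts, with equality for $(\tilde x,\tilde y)$. Hence

$$\Delta\le(\tilde x_1-\tilde x_2)\cdot(\tilde y_1-\tilde y_2)=|z_1-z_2|^2-|v_1-v_2|^2.\tag{3.4}$$

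Let $t_1<\dots<t_n$ be a maximal $4\eta$-separated subset of $V$, so that $|U|\le10\,n\eta$. Choose a pair of $T$ with value $t_i$ and call $z_i$ its midpoint. By (3.3) and (3.4), for $i\ne j$,

$$|z_i-z_j|^2\ge4\eta|i-j|-2\eta\ge2\eta|i-j|.$$

If $d=1$, the $z_i$ are $\sqrt{2\eta}$-separated in $[-1,1]$, so $n\eta\lesssim\sqrt\eta$.

If $d=2$, proposition 2 applied to the points $z_i/\sqrt{2\eta}$ gives $n\eta\log^2n\lesssim1$. When $n\ge\eta^{-1/2}$ this yields $n\eta\lesssim\omega_2(\eta)$. Otherwise $n\eta\le\sqrt\eta\lesssim\omega_2(\eta)$. □

**Proposition 5** (Proximity). *Let $(f,g,\pi)$ be $\eta$-tight, with slack $s$.*

*(i) For every $\eta$-tight triple $(f',g',\pi')$ we have $s\lesssim\omega$ on $\operatorname{spt}\pi'$. In particular this holds on the support of every optimal plan.*

*(ii) There are Kantorovich potentials with $\|f-f^\star\|_\infty+\|g-g^\star\|_\infty\lesssim\omega$.*

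*Proof.* (i) On $\operatorname{spt}\pi'$, lemma 3 gives $s=s'+a-b\le\eta+|U|$. Lemma 4 concludes.

(ii) Take for $(f',g',\pi')$ Kantorovich potentials and an optimal plan. The function $\Theta(t)=|U\cap(-\infty,t]|$ is nondecreasing, $1$-Lipschitz and bounded by $|U|$. Set

$$f^\star=f+\Theta\circ a,\qquad g^\star=g-\Theta\circ b.$$

The slack of this pair is $s^\star=s-\Theta(a)+\Theta(b)$. Where $a\le b$ we have $s^\star\ge s\ge0$. Where $a>b$ we have $s^\star\ge s-(a-b)=s'\ge0$. On $\operatorname{spt}\pi'$, lemma 3 gives $\Theta(a)-\Theta(b)=a-b$, so $s^\star=s'=0$. The pair $(f^\star,g^\star)$ is therefore optimal, and lemma 4 gives the bound. □

To change the marginals, we use the transform $f^c(y)=\min_x\{c(x,y)-f(x)\}$. A pair of functions on $\mathbb T^d$ is *conjugate* if $g=f^c$ and $f=g^c$.

**Lemma 6** (Moving the marginals). *Let $(f,g)$ be conjugate on $\mathbb T^2$, with slack at most $\eta_0\ge0$ on the support of some $\pi\in\Pi(\mu,\nu)$. If $W_\infty(\mu,\mu')\le\delta$ and $W_\infty(\nu,\nu')\le\delta$, the slack is at most $\eta_0+4\delta$ on the support of some coupling of $(\mu',\nu')$.*

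*Proof.* The cost is $1$-Lipschitz in each variable. So are $f$ and $g$, and the slack is $2$-Lipschitz in each variable. Glue $\pi$ with couplings that realize the two $W_\infty$ distances. □

3.2. **The safety threshold.** We return to finitely supported marginals and to problem (1.1).

**Theorem 7** (Safe out-summation). *Let $(f,g,h)$ be potentials of (1.1). Assume that $\eta$, defined by (1.4), is at most $1/2$, and let $\omega$ be given by (3.1).*

*(i) We have $h\lesssim\omega$ on the support of every optimal plan. The same bound holds on $S_{\varepsilon',\lambda'}$ for all $(\varepsilon',\lambda')$ whose parameter (1.4) satisfies $\eta'\le\eta$.*

*(ii) There are Kantorovich potentials with $\|f-f^\star\|_\infty+\|g-g^\star\|_\infty\lesssim\omega$.*

*(iii) Let $d=2$. Let $\mu',\nu'$ be finitely supported and within $W_\infty$ distance $\delta$ of $\mu,\nu$, where $\eta+4\delta\le1/2$. Suppose that $(x',y')$ is charged by an optimal plan for $(\mu',\nu')$, or is non-saturated in a problem (1.1) for $(\mu',\nu')$ with $\eta'\le\eta$. Then every $(x,y)\in X\times Y$ with $|x-x'|\le\delta$ and $|y-y'|\le\delta$ satisfies*
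$$h(x,y)\lesssim\omega_2(\eta+4\delta).$$

Part (iii) covers a continuation that refines the discretization while cooling. With $\delta$ of order $\sqrt\eta$, the threshold keeps the order $1/\log^2(1/\eta)$.

*Proof.* Since $\gamma_{\varepsilon,\lambda}(x,y)\le\nu(y)$, the density in (1.2) is at most $1/m$. Put $\hat f=f-\varepsilon\log(1/m)$ and $s=c-\hat f\oplus g$. Then

$$s\ge0,\qquad h=(s-\eta)_+,\qquad S_{\varepsilon,\lambda}=\{s<\eta\}.$$

The normalized excess over the lower bound,

$$\pi=\frac{\gamma_{\varepsilon,\lambda}-\lambda\,\mu\otimes\nu}{1-\lambda},\tag{3.5}$$

is a coupling of $\mu$ and $\nu$ with support $S_{\varepsilon,\lambda}$. So $(\hat f,g,\pi)$ is $\eta$-tight. The triple built in the same way from $(\varepsilon',\lambda')$ is $\eta'$-tight, hence $\eta$-tight. Proposition 5 and $|f-\hat f|\le\eta$ give (i) and (ii).

For (iii), define $\bar g(y)=\min_{x\in X}\{c(x,y)-\hat f(x)\}$ on $\mathbb T^2$ and $\bar f=\bar g^{\,c}$. This pair is conjugate, with $\bar f\ge\hat f$ on $X$ and $\bar g\ge g$ on $Y$. Call its slack $\bar s$.

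Every point of $X$ or $Y$ belongs to a pair of $S_{\varepsilon,\lambda}$. On such a pair the two nonnegative increments add up to $s-\bar s\le\eta$. Each increment is therefore at most $\eta$, and $s-2\eta\le\bar s\le s$ on $X\times Y$.

By lemma 6, $(\bar f,\bar g)$ belongs to an $(\eta+4\delta)$-tight triple for $(\mu',\nu')$. Proposition 5 (i) gives $\bar s(x',y')\lesssim\omega_2(\eta+4\delta)$. Finally $h(x,y)\le s(x,y)\le\bar s(x',y')+4\delta+2\eta$. □

**Remark 3** (Link with kernel truncation). The proof uses the constraint through (3.5), and the theorem fails without it. Take $X=Y=\{0,\frac14\}$, $\nu=(\frac12,\frac12)$ and $\mu=(\frac12+\delta,\frac12-\delta)$. Every coupling charges the pair $(0,\frac14)$. For $\lambda=0$, fixed $\varepsilon$ and $\delta\to0$, the entropic density at this pair tends to $2/(1+e^{1/(32\varepsilon)})$. Hence $c-f\oplus g\ge\frac1{32}-\varepsilon$ there for small $\delta$. So truncation has no vanishing safe threshold, even for two atoms of comparable masses. This gives one answer to remark 11 of [Benamou and Martinet, 2020].

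**Remark 4** (Size of the kept domain). Let $X=Y$ be a regular grid of $N$ points in $\mathbb T^2$, with arbitrary positive weights. Two pairs in $\{h\le H\}$ have $\Delta\ge-2(H+\eta)$. If they share a midpoint, (3.4) gives $|v_1-v_2|^2\le2(H+\eta)$. There are $\mathcal O(N)$ midpoints, so the safe domain of theorem 7 has $\mathcal O\big(N+N^2/\log^2(1/\eta)\big)$ elements.

**Remark 5** (Surfaces). Parts (i) and (ii) hold with the rate $\omega_2$ for the Euclidean quadratic cost in any ambient dimension, if $X$ lies in a fixed compact $C^2$ surface and $Y$ in a fixed ball. The constants then depend on the surface and the ball. Indeed, cover the surface by finitely many charts defined on closed discs. In a chart $u$, the cost has a bounded gradient $p=\nabla_uc$ and Hessian at most $L\,\mathrm{Id}$. Thus
$$\Delta\le L|u_1-u_2|^2-(p_1-p_2)\cdot(u_1-u_2)\le L|z_1-z_2|^2,\qquad z=u-\frac p{2L}.$$
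This replaces (3.4), and the count in lemma 4 is made in each chart.

3.3. **The real line.** For the non-periodic cost in one dimension, no safety layer is needed.

**Proposition 8** (Exact inclusion). *Let $\mu,\nu$ be finitely supported in $\mathbb R$ and $c=\frac12(x-y)^2$. Then $\operatorname{spt}\gamma^\star\subset S_{\varepsilon,\lambda}$ for all $\varepsilon>0$ and $0<\lambda<1$.*

*Proof.* Put $\xi=(f\oplus g-c)/\varepsilon-\log\lambda$ and $\Psi(t)=(e^t-1)_+$. Then $S:=S_{\varepsilon,\lambda}=\{\xi>0\}$ and

$$\sum_y\Psi(\xi(x,y))\,\nu(y)=\frac1\lambda-1>0\qquad\text{for all }x\in X,\tag{3.6}$$

with the symmetric identity for $y\in Y$.

First, $\xi$ is concave in each variable, by the argument used for quadratic regularization in [Wiesel and Xu, 2026, lemma 2.1]. If $x=tx_1+(1-t)x_2$ is a convex combination within $X$, then $\xi(x,\cdot)-t\xi(x_1,\cdot)-(1-t)\xi(x_2,\cdot)$ is a constant. By (3.6) and the convexity of $\Psi$, this constant cannot be negative.

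Next, let $(x_1,y_1),(x_2,y_2)\in S$ with $x_1\le x_2$ and $y_2\le y_1$. Suppose that $\xi(x_2,y_1)\le0$. Concavity gives $\xi(x_2,y)\le0$ for $y\ge y_1$. Since $\xi(x_2,\cdot)-\xi(x_1,\cdot)$ is nondecreasing, we also have $\xi(x_2,y)<\xi(x_1,y)$ for $y\le y_1$. The sum (3.6) is then strictly smaller at $x_2$ than at $x_1$, a contradiction. So $(x_2,y_1)\in S$, and by reflection $(x_1,y_2)\in S$. By concavity, $S$ contains every pair of $X\times Y$ in $[x_1,x_2]\times[y_2,y_1]$.

Finally, $\gamma^\star$ is the monotone coupling. If it charges $(x,y)$, then
$$\mu((-\infty,x])>\nu((-\infty,y)),\qquad\nu((-\infty,y])>\mu((-\infty,x)).$$
The coupling (3.5) must therefore charge a pair with $x_1\le x$, $y_1\ge y$ and a pair with $x_2\ge x$, $y_2\le y$. Hence $(x,y)\in S$. □

## 4. DEEPLY SATURATED OPTIMAL PAIRS

We place sources and targets alternately along a long, almost closed curve. At each step the entropy hides a cost difference of order $\eta$. These differences add up until the unregularized plan prefers to jump between the two ends. The curve must keep its distant parts far enough apart to prevent a shorter jump.

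4.1. **Hilbert curves with gaps.** A *lattice path* is a sequence $p_0,\dots,p_n$ in $\mathbb Z^d$ with steps of length one.

**Lemma 9** (Spread paths). *Let $d\in\{2,3\}$. There is an absolute constant $C_0\ge1$ and, for each $k\ge1$, a lattice path $P_k\subset[0,L_k]^d$ from $0$ to $L_ke_1$, with $n_k\asymp2^{dk}$ steps, such that*

$$|i-j|\le C_0|p_i-p_j|^2\qquad\text{for all }i,j.\tag{4.1}$$

*Moreover $L_k\asymp k\sqrt{n_k}$ if $d=2$, and $L_k\asymp\sqrt{n_k}$ if $d=3$.*

*Proof.* Let $P_0$ be a point and $L_0=n_0=0$. Put

$$G_k=\lceil2^{dk/2}\rceil,\qquad L_{k+1}=2L_k+G_k,\qquad n_{k+1}=2^dn_k+(2^d-1)G_k.$$

For $k\ge1$ these recursions give $n_k\asymp2^{dk}$. They also give $L_k=k2^{k-1}$ for $d=2$ and $L_k\asymp8^{k/2}$ for $d=3$.

The cube $[0,L_{k+1}]^d$ contains the corner cubes $Q_\sigma=(L_k+G_k)\sigma+[0,L_k]^d$, $\sigma\in\{0,1\}^d$. We visit them in the order $\sigma_1,\dots,\sigma_{2^d}$, through gates $v_0,\dots,v_{2^d}\in\{0,1,2\}^d$:

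| $d$ | $\sigma_1,\dots,\sigma_{2^d}$ | $v_0,\dots,v_{2^d}$ |
|---|---|---|
| 2 | 00, 01, 11, 10 | 00, 01, 11, 21, 20 |
| 3 | 000, 010, 011, 001, 101, 111, 110, 100 | 000, 010, 011, 012, 112, 212, 211, 210, 200 |

For each $r$, the vectors $v_{r-1}-\sigma_r$ and $v_r-\sigma_r$ are adjacent vertices of $\{0,1\}^d$. So $Q_{\sigma_r}$ contains an isometric copy of $P_k$ from $L_kv_{r-1}+G_k\sigma_r$ to $L_kv_r+G_k\sigma_r$. Consecutive copies are joined by straight connectors of length $G_k$, which leave both cubes along outer normals. This defines $P_{k+1}$.

Choose $C_0\ge1$ such that $n_{k+1}\le C_0G_k^2$ for $k\ge0$ and $n_{k+1}\le C_0L_k^2$ for $k\ge1$. We prove (4.1) by induction, distinguishing four cases for two points of $P_{k+1}$.

- If they lie in one copy, use the induction hypothesis. If they lie in one connector, then $|i-j|=|p_i-p_j|$.
- Let $p_i$ lie on a connector and $p_j$ in a copy attached to it at $p_l$. Then $|p_i-p_j|^2\ge|p_i-p_l|^2+|p_l-p_j|^2$, and the first case applies to both terms.
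- If they lie in different copies, or in a connector and a copy not attached to it, one of their coordinates differs by at least $G_k$.
- If they are interior to different connectors, then $k\ge1$. A coordinate of a connector lies in $\{0\}$, $[L_k,L_k+G_k]$ or $\{L_{k+1}\}$ according as the coordinate of its gate is $0$, $1$ or $2$. The gates are distinct, so the distance is at least $L_k$.

In the last two cases, (4.1) follows from $|i-j|\le n_{k+1}$. □

4.2. **An explicit solution of the constrained problem.**

**Theorem 10** (Sharpness). *There are constants $\tau_0>0$ and $N_0$ with the following property. Let $0<\lambda\le\varepsilon\le1/3$ and $\tau:=\varepsilon\log(1/\lambda)\le\tau_0$. Let $N\ge N_0$, with also $N\ge\tau^{-1/2}$ if $d=1$, and put $\omega=\min\{N\tau,\omega_d(\tau)\}$.*

*Then there are $\mu,\nu$ on $\mathbb T^d$ with at most $N$ atoms each, all of mass at least $\lambda^2$ (so that $\tau\le\eta\le3\tau$), for which $f\oplus g$ and $h$ are unique and:*

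*(i) every non-saturated pair has $|x-y|^2\lesssim\tau$;*

*(ii) every optimal plan charges a pair with $|x-y|^2\gtrsim\omega$ and $h(x,y)\gtrsim\omega$;*

*(iii) all Kantorovich potentials satisfy $\|f-f^\star\|_\infty+\|g-g^\star\|_\infty\gtrsim\omega$.*

*Proof.* Note that $\lambda\le\varepsilon\le\tau$, so $\lambda$ is small. Put

$$\Lambda=16C_0,\qquad\theta=\frac1{4\sqrt\Lambda},\qquad\frac1\ell=\lfloor(\Lambda\tau)^{-1/2}\rfloor.$$

Then $\Lambda\tau\le\ell^2\le4\Lambda\tau$.

(Step A) *The path.* We construct a lattice path $p_0,\dots,p_n$ in the torus $\mathbb R^d/\ell^{-1}\mathbb Z^d$ and an integer $D$ such that

$$n\le\min\{N,\ell^{-2}\},\qquad4\le D=|p_n-p_0|\le\theta\sqrt n,\qquad D^2\ell^2\gtrsim\omega,\tag{4.2}$$

$$|i-j|\le C_0|p_i-p_j|^2\quad\text{whenever }|p_i-p_j|<D.\tag{4.3}$$

Condition (4.3) implies that the $p_i$ are distinct.

For $d=1$, take $D=\lfloor\theta/\sqrt{2\ell}\rfloor$, $n=1/\ell-D$ and $p_i=i$. Then $n\le\tau^{-1/2}$ and $D^2\ell^2\asymp\sqrt\tau$. Two points at distance less than $D$ are at distance $|i-j|$, which gives (4.3).

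For $d\ge2$ we use lemma 9, in the first three coordinates if $d>3$. Let $k$ be the largest integer with
$$3n_k\le\min\{N,\ell^{-2}\}\quad\text{and}\quad L_k+\sqrt{n_k}\le\frac1{2\ell},$$
and set $D=\lfloor\theta\sqrt{n_k}\rfloor$. For suitable $\tau_0$ and $N_0$ we have $D\ge4$. By maximality, $n_k\gtrsim\min\{N,\ell^{-2}\log^{-2}(1/\ell)\}$ if $d=2$, and $n_k\gtrsim\min\{N,\ell^{-2}\}$ if $d\ge3$. Hence $D^2\ell^2\gtrsim\omega$.

Prolong $P_k$ by a segment from $L_ke_1$ to $L_ke_1-De_2$, then by a segment to $-De_2$. The new path has $n=n_k+D+L_k\le3n_k$ steps. It lies in a cube of side $1/(2\ell)$, where periodic and Euclidean distances agree. This gives (4.2).

To check (4.3), note that the first segment leaves $[0,L_k]^d$ along an outer normal, so it is treated like a connector. The second segment is at distance at least $D$ from that cube. For two points on the added segments, $|i-j|$ is their $\ell^1$ distance, which is at most $|p_i-p_j|^2$.

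(Step B) *The marginals.* Let $q=\lceil1/\lambda\rceil$ and $M=1+(n-1)(1+q)$. Since $n\le1/(\Lambda\lambda)$ and $1+q\le2/\lambda$, we have $M\le\lambda^{-2}$.

The sources are $x_0,\dots,x_{n-1}$ and the targets are $y_1,\dots,y_n$. Give mass $1/M$ to $x_0$ and to $y_n$, and mass $(1+q)/M$ to all other points. These marginals are coupled by

$$\pi(x_{i-1},y_i)=\frac1M\quad(1\le i\le n),\qquad\pi(x_i,y_i)=\frac qM\quad(1\le i<n).$$

We call these pairs *light* and *heavy* links. Set $\gamma=\lambda\,\mu\otimes\nu+(1-\lambda)\pi$ and $\kappa=M/(1+q)\in[n-1,n]$. The density of $\gamma$ is $\lambda$ outside the links. On the inner light links, the heavy links and the two end links, it is respectively

$$r_1=\lambda+\frac{(1-\lambda)\kappa}{1+q},\qquad r_2=\lambda+\frac{(1-\lambda)\kappa q}{1+q},\qquad r_3=\lambda+(1-\lambda)\kappa.$$

We have $r_1\le2n\lambda$, $\ n/4\le r_2\le r_3\le n$ and $r_3\le(1+q)r_1$. So $r_2/r_1$ and $r_3/r_1$ lie in $[1/(8\lambda),2/\lambda]$. As $\lambda$ is small, the numbers

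$$\zeta=\varepsilon\log(r_2/r_1),\qquad\zeta'=\varepsilon\log(r_3/r_1)$$

lie in $[\tau/2,2\tau]$. Put $t=\zeta/\ell^2\in[1/(8\Lambda),2/\Lambda]$, and place the points in $\mathbb T^d$ at

$$x_i=\ell p_i,\qquad y_i=\ell\big(p_{i-1}+(\tfrac12+t)(p_i-p_{i-1})\big).$$

Light links cost $c_1=\frac{\ell^2}2(\frac12+t)^2$ and heavy links cost $c_2=\frac{\ell^2}2(\frac12-t)^2$, so that $c_1-c_2=\zeta$. Every other pair has $|x_i-y_j|\ge\ell$, because a lattice point is at distance at least one from every lattice edge not containing it.

(Step C) *The plan $\gamma$ solves (1.1).* By the choice of $t$,
$$f_0:=c_1+\varepsilon\log r_1=c_2+\varepsilon\log r_2.$$
Set $f=f_0+\zeta'1_{\{x_0\}}$ and $g=\zeta'1_{\{y_n\}}$. On every link, $e^{(f\oplus g-c)/\varepsilon}$ equals the density of $\gamma$. Moreover $\varepsilon\log r_2\le\varepsilon\log n\le\tau$, and so

$$f\oplus g+\tau\le\frac{\ell^2}8+6\tau\le\frac{\ell^2}2.$$

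Outside the links, this gives $e^{(f\oplus g-c)/\varepsilon}\le\lambda$. Thus (1.2) holds and $S_{\varepsilon,\lambda}$ is the set of links, which proves (i). The links connect all the points, so $f\oplus g$ and $h$ are unique. By (1.3),

$$h\ge c-\ell^2/2.\tag{4.4}$$

(Step D) *Optimal plans make a long jump.* Set $\phi(x_i)=-i\zeta$ and $\psi(y_j)=c_2+j\zeta$. Then $\phi\oplus\psi=c$ on the links. Consider another pair, with $|x_i-y_j|=u\ell$ and $1\le u<D/2$. We have $|p_i-p_j|\le u+\frac12\le\frac32u<D$, so (4.3) gives

$$\phi(x_i)+\psi(y_j)\le\ell^2\Big(\frac18+\frac94C_0t\,u^2\Big)\le\frac{\ell^2u^2}2=c(x_i,y_j).$$

Hence every coupling supported in $\{|x-y|<D\ell/2\}$ costs at least $\langle\phi,\mu\rangle+\langle\psi,\nu\rangle=\langle c,\pi\rangle$.

Now send $x_i$ to $y_i$ for $1\le i<n$, and $x_0$ to $y_n$. This is a coupling, and its cost minus $\langle c,\pi\rangle$ is

$$\frac1M\big(c(x_0,y_n)-c_1-(n-1)\zeta\big)<\frac{\ell^2}M\Big(D^2-\frac{n-1}{8\Lambda}\Big)\le0.$$

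Here we used $|x_0-y_n|\le(D+\frac12)\ell$ and $D^2\le n/(16\Lambda)$. So every optimal plan charges a pair with $|x-y|\ge D\ell/2$. By (4.4), this pair has $h\ge D^2\ell^2/16\gtrsim\omega$, which proves (ii).

At the same pair, any Kantorovich potentials satisfy $f^\star\oplus g^\star-f\oplus g=c-f\oplus g\ge h$. This proves (iii). □

**Remark 6** (The continuation method). At each level, Benamou and Martinet enlarge the convex hull of every vertical section of the non-saturated domain by a radius of order $\sqrt{\varepsilon\log(1/\varepsilon)}$, with a constant depending on their parameter $p$. Along a geometric sequence of temperatures, the sum of these radii has the order of the first one.

Fix $p$ and the cooling ratio. Start from the exact solution in theorem 10, with $\lambda=\varepsilon$ small and $N\ge1/\varepsilon$. All later domains stay within $\mathcal O(\sqrt\tau)$ of the diagonal, while $\sqrt{\omega_d(\tau)}\gg\sqrt\tau$. None of them contains the support of an optimal plan, even for $d=1$. This does not contradict their analysis, which assumes smooth positive densities and lets $p$ depend on them.

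## 5. CONSEQUENCES AT ZERO TEMPERATURE

The stability theorems for potentials in [Delalande and Mérigot, 2021] and [Letrouit and Manole, 2026] require a regular source measure. The quantitative uniqueness bounds of [Ford, 2026] use the geometry of its support. The bounds on the longest displacement in [Bouchitté et al., 2007] and [Jylhä and Rajala, 2016] use lower bounds on the mass of balls. For $W_\infty$ perturbations in dimension two, no assumption on the measures is needed.

Let $\mathcal K(\mu,\nu)$ be the set of conjugate Kantorovich pairs on $\mathbb T^d$, with the uniform norm.

**Corollary 11** (Stability for arbitrary measures). *Let $\mu,\nu,\mu',\nu'$ be Borel probability measures on $\mathbb T^2$, and let $0<\delta\le1/8$.*

*(i) If $W_\infty(\mu,\mu')\le\delta$ and $W_\infty(\nu,\nu')\le\delta$, the Hausdorff distance between $\mathcal K(\mu,\nu)$ and $\mathcal K(\mu',\nu')$ is $\lesssim1/\log^2(1/\delta)$.*

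*(ii) If $W_\infty(\mu,\nu)\le\delta$, then $|x-y|\lesssim1/\log(1/\delta)$ on the support of every optimal plan for $(\mu,\nu)$.*

*Both orders are attained for every small $\delta$. On $\mathbb T^d$ with $d\ge3$, the worst case of both quantities stays bounded below as $\delta\to0$.*

*Proof.* (i) Let $(f,g)\in\mathcal K(\mu,\nu)$. Apply lemma 6 with $\eta_0=0$, then proposition 5 (ii) with $X=Y=\mathbb T^2$. This gives Kantorovich potentials $(f^\star,g^\star)$ for $(\mu',\nu')$ at distance $\lesssim\omega_2(4\delta)$ from $(f,g)$. The pair $((f^\star)^{cc},(f^\star)^c)$ belongs to $\mathcal K(\mu',\nu')$. It satisfies the same bound, because the $c$-transform does not increase uniform distances and $(f,g)$ is conjugate. Exchanging the two problems gives the claim.

(ii) A coupling supported in $\{|x-y|\le\delta\}$ forms a $\delta^2/2$-tight triple with $f=g=0$. Its slack is $c$, and proposition 5 (i) applies.

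For the lower bounds, use theorem 10 with $\lambda=\varepsilon$, $N\ge1/\varepsilon$ and $\tau$ a small fixed multiple of $\delta^2$. By part (i) of that theorem and (3.5), $W_\infty(\mu,\nu)\le\delta$. Every optimal plan charges a pair with $c(x,y)\gtrsim\omega_d(\tau)$, so (ii) is sharp. At such a pair, each element of $\mathcal K(\mu,\nu)$ has $f^\star(x)+g^\star(y)\gtrsim\omega_d(\tau)$, whereas $(0,0)\in\mathcal K(\mu,\mu)$. So (i) is sharp as well. □

## 6. CONCLUSION

The capacity constraint gives a certificate that kernel truncation lacks, because its non-saturated domain always carries an exact coupling. Without regularity, the strength of this certificate is decided by the dimension. It is exact on the line, polynomial on the circle, and logarithmic in dimension two. From dimension three on it reduces to the bound for general costs.

These results concern supports and potentials. The mass on deeply saturated pairs is small in every dimension: with the slack $s$ and the coupling $\pi$ of section 3.2,
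$$\langle h,\gamma^\star\rangle\le\langle s,\gamma^\star\rangle\le\langle s,\pi\rangle\le\eta.$$
An unsafe out-summation can therefore still give an accurate transport cost.

The bounds apply to exact solutions of (1.1). We have not treated Sinkhorn iterates stopped early, and we have not optimized the constants.

## REFERENCES

[Bădoiu et al., 2006] Bădoiu, M., Chuzhoy, J., Indyk, P., and Sidiropoulos, A. (2006). Embedding ultrametrics into low-dimensional spaces. *Symposium on Computational Geometry*.

[Bates, 1993] Bates, S. M. (1993). Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.*, 117.

[Benamou and Martinet, 2020] Benamou, J.-D. and Martinet, M. (2020). Capacity constrained entropic optimal transport, Sinkhorn saturated domain out-summation and vanishing temperature. Preprint.

[Berman, 2017] Berman, R. J. (2017). The Sinkhorn algorithm, parabolic optimal transport and geometric Monge-Ampère equations. arXiv:1712.03082.

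[Besicovitch and Schoenberg, 1961] Besicovitch, A. S. and Schoenberg, I. J. (1961). On Jordan arcs and Lipschitz classes of functions defined on them. *Acta Math.*, 106.

[Bouchitté et al., 2007] Bouchitté, G., Jimenez, C., and Rajesh, M. (2007). A new $L^\infty$ estimate in optimal mass transport. *Proc. Amer. Math. Soc.*, 135.

[Chu et al., 2020] Chu, T., Miller, G. L., and Sheehy, D. R. (2020). Exact computation of a manifold metric, via Lipschitz embeddings and shortest paths on a graph. *Symposium on Discrete Algorithms*.

[Delalande and Mérigot, 2021] Delalande, A. and Mérigot, Q. (2021). Quantitative stability of optimal transport maps under variations of the target measure. arXiv:2103.05934.

[Ford, 2026] Ford, W. (2026). Quantitative uniqueness of Kantorovich potentials. arXiv:2603.29595.

[Goldberg and Tarjan, 1989] Goldberg, A. V. and Tarjan, R. E. (1989). Finding minimum-cost circulations by canceling negative cycles. *J. ACM*, 36.

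[González-Sanz et al., 2026] González-Sanz, A., Gvalani, R. S., and Koch, L. (2026). Sharp local sparsity of regularized optimal transport. arXiv:2604.00843.

[González-Sanz and Nutz, 2026] González-Sanz, A. and Nutz, M. (2026). Geometry and convergence of quadratically regularized optimal transport II. arXiv:2610.02077.

[Hedberg, 1972] Hedberg, L. I. (1972). On certain convolution inequalities. *Proc. Amer. Math. Soc.*, 36.

[Jylhä and Rajala, 2016] Jylhä, H. and Rajala, T. (2016). $L^\infty$ estimates in optimal mass transportation. *J. Funct. Anal.*, 270.

[Letrouit and Manole, 2026] Letrouit, C. and Manole, T. (2026). Sharp stability of Brenier potentials and its link to Poincaré inequalities. arXiv:2610.37659.

[Mattila, 1995] Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

[Minty, 1962] Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 29.

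[Naor and Ren, 2026] Naor, A. and Ren, K. (2026). A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.

[Oberman and Ruan, 2015] Oberman, A. M. and Ruan, Y. (2015). An efficient linear programming method for optimal transportation. Preprint.

[Schmitzer, 2016] Schmitzer, B. (2016). Stabilized sparse scaling algorithms for entropy regularized transport problems. arXiv:1610.06519.

[Tardos, 1985] Tardos, É. (1985). A strongly polynomial minimum cost circulation algorithm. *Combinatorica*, 5.

[Villani, 2008] Villani, C. (2008). *Optimal Transport: Old and New*. Springer.

[Whitney, 1935] Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.*, 1.

[Wiesel and Xu, 2026] Wiesel, J. and Xu, X. (2026). Support monotonicity for quadratically regularized optimal transport. arXiv:2611.30214.
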